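\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Convergence Proof for the Linear Scalarization Proximal Point
Method in Quasiconvex Multiobjective Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Papa Quiroz,
Apolin\'ario, Villacorta and Oliveira for the linear scalarization proximal point
method. The proof uses one inequality, obtained by moving from the new iterate in
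a direction along which no objective increases. One choice of direction gives
convergence of the iterates for lower semicontinuous quasiconvex objectives.
Another gives a telescoping sum, which shows that the limit is Pareto critical in
the continuously differentiable case. No multipliers, normal cone calculus or
limits of the scalarization weights are needed, and the exact and inexact methods
are covered by the same argument. Several of the original hypotheses are weakened.

\medskip
\noindent{\bf Keywords:} Multiobjective minimization, quasiconvex functions,
proximal point method, Fej\'er convergence, Pareto critical point.
\end{abstract}

\section{Introduction}

Our subject is the problem
\begin{equation}\label{prob}
\min\{F(x):x\in\R^n\},
\end{equation}
where the components of $F=(F_1,\dots,F_m)$ are lower semicontinuous quasiconvex
functions with values in $\R\cup\{+\infty\}$. Such objectives describe convex
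preferences in demand theory, and the value $+\infty$ allows for constraints.

Papa Quiroz, Apolin\'ario, Villacorta and Oliveira \cite{PAVO} proposed to solve
\eqref{prob} by the iteration
\begin{equation}\label{spp}
0\in\hat\partial\Big(\ip{F(\cdot)}{z_k}+\frac{\alpha_k}{2}\|\cdot-x^k\|^2
+\delta_{\Omega_k}\Big)(x^{k+1}),\qquad
\Omega_k=\{x:F(x)\preceq F(x^k)\}.
\end{equation}
Here $\hat\partial$ is the Fr\'echet subdifferential, $\alpha_k>0$, and $z_k$ is a
unit vector with nonnegative entries. Their main result is that, under a
completeness assumption, $\{x^k\}$ converges to a point of $\bigcap_k\Omega_k$,
and that this point is Pareto critical if $F$ is continuously differentiable and
$\{\alpha_k\}$ is bounded \cite[Proposition 4.3.1, Theorem 4.4.1]{PAVO}. They also
describe the limit for continuous $F$ \cite[Theorems 4.3.1, 4.3.2]{PAVO} and, by a
separate analysis, treat an inexact method \cite[Theorem 5.1.1]{PAVO}. We reprove
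all five statements.

The closest earlier arguments known to us are these.
\begin{itemize}
\item Apolin\'ario et al.\ \cite{APO} extended the method of Bonnel et al.\
\cite{BIS} from convex to locally Lipschitz quasiconvex objectives. To prove
criticality they split the optimality condition into subgradients and a normal
vector to the convex set $\Omega_k$. They test it at a point $x^*+\lambda v$,
where $v$ is a supposed descent direction at the limit $x^*$, and pass to a
subsequence along which $z_k$ converges. The proofs in \cite{PAVO} and in Bento
et al.\ \cite{BFS} follow the same plan.

\item Bento et al.\ \cite{BCLSS,BCLMS} dispense with scalarization and with the
convexity of $\Omega_k$, taking as iterates weak Pareto solutions of vector
subproblems. They use Fritz John conditions, derived in \cite{BCLMS} from
Ekeland's principle and subdifferential calculus, and then pass to the limit in
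the multipliers. Their objectives must be locally Lipschitz.

\item For a single quasiconvex objective, convergence of the iteration with
Fr\'echet subgradients was proved by Papa Quiroz and Oliveira \cite{PO}. For a
single convex objective, Daniilidis et al.\ \cite{DDDL} deduce convergence from
the fact that a proximal step is a projection onto a sublevel set.
\end{itemize}

We keep the use of a descent direction from \cite{APO,PAVO}, but follow it from
$x^{k+1}$ instead of from $x^*$. A move from $x^{k+1}$ that increases no objective
stays in $\Omega_k$, so the constraint needs no normal vector or multiplier. If
every objective falls at rate $c$, then $\ip{F}{z_k}$ falls at rate at least $c$,
so the weights disappear too. What remains is inequality \eqref{key} below. It is
linear in the step $x^{k+1}-x^k$, and criticality follows by summing it over $k$.

The exact case of \eqref{key} with $c=0$ is essentially
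\cite[Proposition 4.2.1]{PAVO}, and the way we deduce convergence from it is the
standard quasi-Fej\'er argument \cite{Comb,Rock}. Both are proved here. Our
contribution is to retain the rate $c$ and the error in the same inequality, which
replaces the separate criticality and error analyses. As by-products, bounded
$\alpha_k$ is relaxed to $\sum1/\alpha_k=\infty$ for Pareto criticality, the weak
Pareto theorem no longer needs continuity, and the inexact method needs no
summability condition on normal vectors.

Sections 2 and 3 fix the notation and the assumptions. Section 4 contains the
proof. Section 5 identifies the inexact method of \cite{PAVO} as a special case,
and Section 6 concludes.

\section{Preliminaries}

Only definitions are needed.

\subsection{Notation and quasiconvex functions}

Norms are Euclidean, $e=(1,\dots,1)\in\R^m$, and $0\cdot(+\infty)=0$. The
indicator $\delta_D$ equals $0$ on $D$ and $+\infty$ elsewhere. A function
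$f:\R^n\to\R\cup\{+\infty\}$ is lower semicontinuous when its sublevel sets are
closed, and quasiconvex when they are convex.

\subsection{Multiobjective optimization}

We write $a\preceq b$ if $a_i\le b_i$ for all $i$, and $a\prec b$ if $a_i<b_i$ for
all $i$. The set where all $F_i$ are finite is $\dom F$.

\begin{definition}
A point $x$ is a \emph{weak Pareto solution} of \eqref{prob} if no $y$ satisfies
$F(y)\prec F(x)$. For differentiable $F$, it is \emph{Pareto critical} if no $v$
satisfies $\ip{\nabla F_i(x)}{v}<0$ for all $i$.
\end{definition}

\subsection{Fr\'echet $\varepsilon$-subdifferential}

\begin{definition}
Let $\varepsilon\ge0$. We write $g\in\hat\partial_\varepsilon f(x)$ if $f(x)$ is
finite and
\begin{equation}\label{sub}
f(x+h)-f(x)\ge\ip{g}{h}-\varepsilon\|h\|+o(\|h\|)\qquad\text{as }h\to0.
\end{equation}
The Fr\'echet subdifferential is $\hat\partial=\hat\partial_0$.
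\end{definition}

\section{The Problem}

We study \eqref{prob} from a starting point $x^0$. The assumptions carry the same
labels as in \cite{PAVO}, and each result says which ones it uses.
\begin{description}
\item[$\bf(C_{1.1})$] Each $F_i$ is lower semicontinuous, and
$\dom F\ne\emptyset$.
\item[$\bf(C_{1.2})$] Each $F_i$ is nonnegative.
\item[$\bf(C_2)$] Each $F_i$ is quasiconvex.
\item[$\bf(C_3)$] Whenever $a_0=x^0$ and $F(a_{k+1})\preceq F(a_k)$ for all $k$,
some $a\in\R^n$ satisfies $F(a)\preceq F(a_k)$ for all $k$.
\item[$\bf(C_4)$] $F$ is finite and continuously differentiable on $\R^n$.
\end{description}
Note that $\bf(C_4)$ implies $\bf(C_{1.1})$.

\section{The algorithm}

We allow errors from the outset. Take $\alpha_k>0$, $z_k\in\R^m_+$ with
$\|z_k\|=1$, and $\varepsilon_k\ge0$ such that
\begin{equation}\label{err}
\sum_k\eta_k<\infty,\qquad\text{where }\eta_k=\varepsilon_k/\alpha_k.
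\end{equation}

\noindent{\bf SPP algorithm with errors}
\begin{description}
\item[Initialization:] Take $x^0\in\R^n$.
\item[Main step:] With $\Omega_k=\{x:F(x)\preceq F(x^k)\}$ and
\[
\varphi_k(x)=\ip{F(x)}{z_k}+\frac{\alpha_k}{2}\|x-x^k\|^2+\delta_{\Omega_k}(x),
\]
take any $x^{k+1}$ satisfying
\begin{equation}\label{step}
0\in\hat\partial_{\varepsilon_k}\varphi_k(x^{k+1}).
\end{equation}
\end{description}

The exact method \eqref{spp} is the case $\varepsilon_k=0$. The results are
asymptotic, so we omit the stopping test and let $\{x^k\}$ be any infinite
sequence satisfying \eqref{step}. (An exact run that stops because $x^{k+1}=x^k$
can be continued as a constant sequence by freezing $\alpha_k$ and $z_k$.)

Since $\varphi_k(x^{k+1})$ is finite, $x^{k+1}\in\Omega_k$, and so
$\Omega_{k+1}\subset\Omega_k$. Assumption $\bf(C_3)$ is used only to ensure that
\[
E=\bigcap_k\Omega_k\ne\emptyset.
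\]

\subsection{Existence of the iterates}

For completeness we include the usual argument. It is the only use of
$\bf(C_{1.2})$.

\begin{proposition}
Assume $\bf(C_{1.1})$ and $\bf(C_{1.2})$. The main step can always be carried out
if $x^0\in\dom F$. If the $F_i$ are all finite on the same set, $x^0$ may be
arbitrary.
\end{proposition}

\begin{proof}
In both cases $\Omega_k$ meets $\dom F$, because either $x^k\in\dom F$ or
$\Omega_k=\R^n$. So $\varphi_k$ is finite somewhere. It is also lower
semicontinuous and at least $\frac{\alpha_k}{2}\|\cdot-x^k\|^2$. Hence it has a
minimizer, and a minimizer satisfies \eqref{step}.
\end{proof}

\subsection{The basic inequality and the Fej\'er property}

Let $c\ge0$ and suppose that $F(y)+ce\preceq F(x^{k+1})$. Then $y\in\Omega_k$.
Since $\ip{e}{z_k}\ge\|z_k\|=1$, we also have
$\ip{F(y)}{z_k}+c\le\ip{F(x^{k+1})}{z_k}$. Therefore
\begin{equation}\label{comp}
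\varphi_k(y)-\varphi_k(x^{k+1})
\le-c+\frac{\alpha_k}{2}\big(\|y-x^k\|^2-\|x^{k+1}-x^k\|^2\big).
\end{equation}

\begin{lemma}\label{lem}
If $c\ge0$ and $F(x^{k+1}+tv)+tce\preceq F(x^{k+1})$ for all small $t>0$, then
\begin{equation}\label{key}
\frac{c}{\alpha_k}\le\ip{x^{k+1}-x^k}{v}+\eta_k\|v\|.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{step}, and by \eqref{comp} with $y=x^{k+1}+tv$ and $tc$ in place of $c$,
\[
-t\varepsilon_k\|v\|+o(t)\le\varphi_k(x^{k+1}+tv)-\varphi_k(x^{k+1})
\le-tc+t\alpha_k\ip{x^{k+1}-x^k}{v}+O(t^2).
\]
Divide by $t\alpha_k$ and let $t\downarrow0$.
\end{proof}

\begin{theorem}\label{conv}
Under $\bf(C_{1.1})$, $\bf(C_2)$ and $\bf(C_3)$, the sequence $\{x^k\}$ converges
to a point $x^*\in E$.
\end{theorem}

\begin{proof}
Let $y\in E$ and $v=y-x^{k+1}$. The convex set $\Omega_{k+1}$ contains the segment
from $x^{k+1}$ to $y$, so Lemma~\ref{lem} applies with $c=0$. It gives
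\[
\|v\|^2=\ip{y-x^k}{v}-\ip{x^{k+1}-x^k}{v}\le\big(\|y-x^k\|+\eta_k\big)\|v\|.
\]
Thus $\|x^{k+1}-y\|\le\|x^k-y\|+\eta_k$, and hence
\begin{equation}\label{fejer}
\|x^l-y\|\le\|x^k-y\|+\sum_{j\ge k}\eta_j\qquad(l\ge k,\ y\in E).
\end{equation}
As $E\ne\emptyset$, the sequence is bounded and has a cluster point $x^*$. Each
$\Omega_k$ is closed and contains every $x^l$ with $l\ge k$, so $x^*\in E$. For
$y=x^*$, the right side of \eqref{fejer} can be made arbitrarily small by the
choice of $k$. Therefore $x^l\to x^*$.
\end{proof}

\subsection{Convergence analysis I: nondifferentiable case}

In this subsection $\bf(C_{1.1})$, $\bf(C_2)$ and $\bf(C_3)$ hold, and $x^*$ is
the limit given by Theorem~\ref{conv}.

\subsubsection{Weak Pareto solutions}

\begin{theorem}\label{weak}
If each $x^{k+1}$ minimizes $\varphi_k$ and $\liminf_k\alpha_k=0$, then $x^*$ is
a weak Pareto solution of \eqref{prob}.
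\end{theorem}

\begin{proof}
Otherwise there are $y$ and $c>0$ with $F(y)+ce\preceq F(x^*)\preceq F(x^{k+1})$
for all $k$. The left side of \eqref{comp} is nonnegative, so
$2c\le\alpha_k\|y-x^k\|^2$ for all $k$. This is impossible, since $\{x^k\}$ is
bounded and $\liminf_k\alpha_k=0$.
\end{proof}

\subsubsection{Generalized critical points}

The next property is what \cite{PAVO} calls convergence to a generalized critical
point.

\begin{theorem}\label{gen}
If $\varepsilon_k=0$ for all $k$ and $\{\alpha_k\}$ is bounded, then
$g^k=\alpha_k(x^k-x^{k+1})$ satisfies
\[
g^k\in\hat\partial\big(\ip{F(\cdot)}{z_k}+\delta_{\Omega_k}\big)(x^{k+1})
\qquad\text{and}\qquad g^k\to0.
\]
\end{theorem}

\begin{proof}
From $x^{k+1}$ to $x^{k+1}+h$, the quadratic term of $\varphi_k$ changes by
$-\ip{g^k}{h}+o(\|h\|)$. So the inclusion restates \eqref{step}. The limit holds
because $\{x^k\}$ converges.
\end{proof}

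\subsection{Convergence analysis II: differentiable case}

\begin{theorem}\label{main}
Assume $\bf(C_2)$, $\bf(C_3)$ and $\bf(C_4)$. If $\sum_k1/\alpha_k=\infty$, in
particular if $\{\alpha_k\}$ is bounded, then $\{x^k\}$ converges to a Pareto
critical point of \eqref{prob}.
\end{theorem}

\begin{proof}
By Theorem~\ref{conv}, $x^k\to x^*$. If $x^*$ is not Pareto critical, there are
$v$ and $c>0$ with $\ip{\nabla F_i(x^*)}{v}<-c$ for all $i$. By continuity, there
is $K$ such that $\ip{\nabla F_i(x^{k+1})}{v}<-c$ for all $i$ and all $k\ge K$. So
Lemma~\ref{lem} applies for every $k\ge K$, with the same $v$ and $c$. Summing
\eqref{key} gives
\[
c\sum_{k\ge K}\frac1{\alpha_k}\le\ip{x^*-x^K}{v}+\|v\|\sum_{k\ge K}\eta_k<\infty,
\]
a contradiction.
\end{proof}

\begin{remark}
The condition $\sum1/\alpha_k=\infty$ is the familiar one from scalar convex
minimization \cite{Guler}, and it cannot be weakened. For $n=m=1$, $F(x)=x^2/2$
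and $x^0=1$, the exact iterates are $x^k=\prod_{j<k}(1+1/\alpha_j)^{-1}$. They
tend to the unique critical point $0$ only if the series diverges.
\end{remark}

\begin{remark}
Suppose $F$ is locally Lipschitz instead of continuously differentiable, and let
$F_i^\circ(x^*;v)=\limsup_{x\to x^*,\,t\downarrow0}(F_i(x+tv)-F_i(x))/t$. If
$F_i^\circ(x^*;v)<-c<0$ for all $i$, then the hypothesis of Lemma~\ref{lem} holds
for all large $k$. The same proof therefore gives $\max_iF_i^\circ(x^*;v)\ge0$ for
every $v$, that is, $x^*$ is Pareto--Clarke critical in the sense used in
\cite{APO}.
\end{remark}

\section{The inexact proximal algorithm}

\subsection{Convergence of the ISPP algorithm}

Put $\Psi_k=\ip{F(\cdot)}{z_k}$. The ISPP algorithm of \cite{PAVO} chooses
$x^{k+1}\in\Omega_k$ so that
\begin{equation}\label{ispp}
0=w_k+\alpha_k(x^{k+1}-x^k)+\nu_k,\qquad
w_k\in\hat\partial_{\varepsilon_k}\Psi_k(x^{k+1}),
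\end{equation}
where $\ip{\nu_k}{x-x^{k+1}}\le0$ for all $x\in\Omega_k$. It is assumed there that
$\sum_k\max\{\varepsilon_k,\|\nu_k\|\}/\alpha_k<\infty$. The weaker condition
\eqref{err} suffices.

\begin{theorem}\label{inexact}
Assume $\bf(C_2)$, $\bf(C_3)$, $\bf(C_4)$, \eqref{err} and
$\sum_k1/\alpha_k=\infty$. Then every sequence generated by \eqref{ispp} converges
to a Pareto critical point of \eqref{prob}.
\end{theorem}

\begin{proof}
From $x^{k+1}$ to $x^{k+1}+h$, the increments of the three terms of $\varphi_k$
are at least
\[
\ip{w_k}{h}-\varepsilon_k\|h\|+o(\|h\|),\qquad
\alpha_k\ip{x^{k+1}-x^k}{h},\qquad\ip{\nu_k}{h},
\]
respectively. By \eqref{ispp} these add up to $-\varepsilon_k\|h\|+o(\|h\|)$. So
\eqref{step} holds, and Theorem~\ref{main} applies.
\end{proof}

\section{Conclusion}

The proof of the main theorem consists of Lemma~\ref{lem} and its two applications
in Theorems~\ref{conv} and~\ref{main}. Beyond elementary calculus it uses only the
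Bolzano--Weierstrass theorem. Quasiconvexity enters once, to keep a segment inside
$\Omega_{k+1}$, and the weights $z_k$ enter only through \eqref{comp}.

The arXiv version of \cite{PAVO} also states finite termination for an
unconstrained iteration with convex objectives, under a weak sharp minimum
condition (Theorem 4.3.3 and Section 6 there). Those statements are separate from
the convergence theorem, and we do not reprove them. They need a further
hypothesis. Indeed, $F(x)=(x^2,(x-1)^2)$ satisfies that condition at $\bar x=1/2$,
since $\max_i(F_i(x)-F_i(\bar x))>|x-\bar x|$ for $x\ne\bar x$. Yet $z_k=(1,0)$,
$\alpha_k=2$ and $x^0=-1$ give $x^k=-2^{-k}$, which never enters the Pareto set
$[0,1]$.

\end{document}
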